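\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Hh}{\mathcal H}
\newcommand{\Ii}{\mathcal I}
\newcommand{\Pp}{\mathcal P}
\newcommand{\Xx}{\mathcal X}
\newcommand{\Yy}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nm}{N_{\max}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title[The exact rate of Vapnik's method]{The exact rate of Vapnik's method for estimating conditional expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Vapnik and Izmailov, and recently L\^e, estimate a conditional expectation by regularizing an empirical integral equation whose kernel is the indicator of an orthant. We determine the exact worst-case rate of this method on Sobolev classes of order $s\ge 3d/2$ in dimension $d\ge2$. With $m$ observations the squared error has order $m^{-2s/(2s+d_*)}$, where $d_*=d+\frac{s}{s+1}(d-1)$, even if an oracle chooses the regularization parameter. The method therefore loses a power of $m$ against least squares, and it does so for one fixed distribution with almost uniform design. We then prove that replacing orthants by half-spaces makes the method minimax optimal, also on manifolds and for conditional mean embeddings, and allows it to pass the saturation bound of kernel ridge regression.
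\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Let $\Xx\subset\R^d$ be the cube $[0,1]^d$ or a closed smooth submanifold, of dimension $k\ge1$. We write $dx$ for its normalized volume, $\|\cdot\|$ for the norm of $L^2(dx)$, and $H^a$ for the Sobolev space of order $a$ on $\Xx$. A Mercer kernel $K$ on $\Xx$ has a reproducing kernel Hilbert space $\Hh_K$ with norm $\|\cdot\|_K$.

Suppose that $(x_1,y_1),\dots,(x_m,y_m)$ are drawn independently from an unknown probability measure $\mu$ on $\Xx\times\Yy$, and that $g$ is a known function on $\Yy$. For any bounded test functions $I(a,\cdot)$, indexed by a probability space $(Q,\nu)$, the conditional expectation $r(x)=\E[g(y)\mid x]$ solves the ill-posed equation
\[
\int I(a,x)r(x)\,d\mu_\Xx(x)=\int I(a,x)g(y)\,d\mu(x,y),\qquad a\in Q .
\]
Vapnik's method \cite[Chapter 7]{Vapnik1998} replaces $\mu$ by the empirical measure on both sides and regularizes. The resulting estimator $f_\gamma$ minimizes over $f\in\Hh_K$ the functional
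\begin{equation}\label{eq:est}
\int_Q\Big(\frac1m\sum_{i=1}^m I(a,x_i)\big(f(x_i)-g(y_i)\big)\Big)^2d\nu(a)+\gamma\|f\|_K^2 .
\end{equation}
The first term is a quadratic form in the residuals. Up to the factor $m^{-2}$, its matrix is the \emph{$V$-matrix} $(V(x_i,x_j))$, where $V(x,\xi)=\int I(a,x)I(a,\xi)\,d\nu(a)$. Least squares, that is kernel ridge regression, uses the identity matrix instead.

Vapnik and Izmailov \cite{VI2015,VI2019} took indicators of orthants as test functions. They proposed the method as an improvement on least squares, because the $V$-matrix records the mutual position of the observations. L\^e \cite{Le2026} proved its consistency and uniform consistency for smooth $K$, and left conditional mean embeddings for later work. These results do not say whether the method is better or worse than least squares, which attains the minimax rate $m^{-2s/(2s+d)}$ when $\Hh_K=H^s([0,1]^d)$ \cite{Stone1982,CDV2007}.

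We answer this question in two parts. With orthants, for $d\ge2$ and $s\ge 3d/2$, the worst-case squared error of the best tuned estimator is of exact order
\begin{equation}\label{eq:rho}
\rho_m\coloneqq m^{-2s/(2s+d_*)},\qquad d_*\coloneqq d+\frac{s}{s+1}(d-1).
\end{equation}
So the method behaves as if the dimension were almost $2d-1$. With half-spaces it is minimax optimal in every dimension, and for sufficiently smooth $r$ it can beat least squares with the same kernel by a power of $m$.

The loss has a simple cause. Orthants give weight $L^{-2}$ to a wave of frequency $L$ along a coordinate axis, but only $N^{-2d}$ to a diagonal wave of frequency $N$. The penalty prevents the estimator from fitting high-frequency noise along an axis. A small ripple in the design density, however, converts a diagonal wave into a weak wave along that axis. The estimator then cancels the noise by means of large diagonal waves, which the loss hardly sees.

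Section \ref{sec:general} contains error bounds for general test functions (Theorem \ref{thm:general}). In Section \ref{sec:orthant} we prove the exact rate for orthants (Theorem \ref{thm:main}), and in Section \ref{sec:half} we treat half-spaces (Theorem \ref{thm:half}). Earlier work is discussed in Remarks \ref{rem:general}, \ref{rem:Le}, \ref{rem:LS} and \ref{rem:other}. Appendix \ref{sec:small} proves a lemma on very small regularization parameters.

\section{Error bounds for the regularized empirical equation}\label{sec:general}

Only the values $g(y_i)$ enter \eqref{eq:est}, so we take $\Yy=\R$ and $g(y)=y$. Put $\eps_i=y_i-r(x_i)$. Fix $M\ge2$, and let $\Pp^\beta$ consist of all $\mu$ such that $\mu_\Xx=p\,dx$ and
\[
M^{-1}\le p\le M,\qquad \E[|y-r(x)|^2\mid x]\le M,\qquad \|r\|_{H^\beta}\le M .
\]
Constants $c,C>0$, and those implicit in $\asymp$, do not depend on $m$, $\gamma$ or $\mu$. We always assume that $m$ is large.

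We use two families of test functions.
\begin{itemize}
\item \emph{Orthants}, as in \cite{Le2026}. Here $Q=\prod_l[a_l^-,a_l^+]$ contains $\Xx$ in its interior, $\nu$ is uniform, and $I(a,x)=\prod_l1_{\{x_l\le a_l\}}$. Thus
\[
V(x,\xi)=|Q|^{-1}\prod_l\big(a_l^+-\max(x_l,\xi_l)\big).
\]
\item \emph{Half-spaces}. Here $Q=S^{d-1}\times[-R_0,R_0]$ with $R_0>\max_\Xx|x|$, $\nu$ is uniform, and $I((\omega,b),x)=1_{\{\omega\cdot x\le b\}}$. Thus
\[
V(x,\xi)=\frac12-\frac{\E|\omega_1|}{4R_0}\,|x-\xi| .
\]
\end{itemize}

Let $\hat\mu=\frac1m\sum_i\delta_{x_i}$, and let $\la\cdot,\cdot\ra_m$ and $|\cdot|_m$ be the inner product and norm of $L^2(\hat\mu)=\R^m$. Where a vector is expected, a function stands for its values at the $x_i$. For finite signed measures put $\la\lambda,\lambda'\ra_*=\iint V\,d\lambda\,d\lambda'$. The norm $\|\cdot\|_*$ is dual to that of $\Hh_V$. For $v\in\R^m$ let $Av=\frac1m\sum_iI(\cdot,x_i)v_i\in L^2(\nu)$. Its norm is
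\begin{equation}\label{eq:dual}
\|Av\|=\|v\hat\mu\|_*=\sup_{\|w\|_V\le1}\la v,w\ra_m\le|v|_m .
\end{equation}
Denote by $f_\gamma[v]$ the minimizer and by $J_\gamma(v)$ the minimum of
\[
R_\gamma(f,v)\coloneqq\|A(f-v)\|^2+\gamma\|f\|_K^2,\qquad f\in\Hh_K .
\]
Then $f_\gamma=f_\gamma[y]=f_\gamma[r]+f_\gamma[\eps]$. For $f,\phi\in\Hh_K$ we have
\begin{gather}
\la A(v-f_\gamma[v]),A\phi\ra=\gamma\la f_\gamma[v],\phi\ra_K,\label{eq:normal}\\
R_\gamma(f,v)=J_\gamma(v)+R_\gamma(f-f_\gamma[v],0).\label{eq:pyth}
\end{gather}
Moreover, $J_\gamma^{1/2}$ is a seminorm, $J_\gamma$ is nondecreasing in $\gamma$, and $J_\gamma/\gamma$ is nonincreasing in $\gamma$.

We need some standard facts. For $N\ge1$ there are spaces $E_N$ of dimension $\asymp N^k$, with $L^2$-orthogonal projections $P_N$, such that
\begin{equation}\label{eq:JB}
\begin{aligned}
\|u-P_Nu\|_{H^a}&\le CN^{a-b}\|u\|_{H^b}&&(u\in H^b),\\
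\|u\|_{H^b}&\le CN^{b-a}\|u\|_{H^a}&&(u\in E_N)
\end{aligned}
\end{equation}
for $0\le a\le b$ in any prescribed bounded range. One takes Laplace eigenfunctions on a manifold, and tensor product splines of high degree on the cube \cite{Dahmen1997}. For $0\le a\le s$, $s>k/2$ and $N\ge1$,
\begin{equation}\label{eq:GN}
\|u\|_{H^a}\le C\|u\|^{1-a/s}\|u\|_{H^s}^{a/s},\qquad
\|u\|_\infty^2\le CN^k\big(\|u\|^2+N^{-2s}\|u\|_{H^s}^2\big).
\end{equation}
Finally, let $H$ be a separable Hilbert space of functions with $\|u\|_\infty^2\le D\|u\|_H^2$, and let $H'$ be its dual. The formula for the variance of a mean gives
\begin{equation}\label{eq:mean}
\E\|\phi(\hat\mu-\mu_\Xx)\|_{H'}^2\le MD\|\phi\|^2/m,\qquad\phi\in L^2 .
\end{equation}

\begin{lemma}\label{lem:sampling}
Let $\sigma>k/2$ and $\Nm\coloneqq(m/\log^2m)^{1/k}$. With probability at least $1-Cm\exp(-c\log^2m)$, every $u\in H^\sigma$ satisfies
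\[
\big|\,|u|_m^2-\|u\|_{L^2(\mu_\Xx)}^2\big|\le\tfrac12\big(\|u\|_{L^2(\mu_\Xx)}^2+\Nm^{-2\sigma}\|u\|_{H^\sigma}^2\big).
\]
\end{lemma}

\begin{proof}
We use Bernstein's inequality with intrinsic dimension \cite[Chapter 7]{Tropp2015}, \cite{Minsker2017} in the following form. Let $Z_i$ be i.i.d.\ vectors in a separable Hilbert space with $\|Z_i\|^2\le D$, $1\le D\le m$, and suppose that $\Sigma=\E Z_i\otimes Z_i$ has norm at most $1$. Then
\[
\PP\Big\{\Big\|\frac1m\sum_iZ_i\otimes Z_i-\Sigma\Big\|>\frac12\Big\}\le CDe^{-cm/D}.
\]
Give $H^\sigma$ the squared norm in parentheses in the lemma, and let $Z_i$ represent evaluation at $x_i$. By \eqref{eq:GN} we may take $D=C\Nm^k$.
\end{proof}

\begin{theorem}\label{thm:general}
Assume that $\Hh_K\subset H^s$ and $H^t\subset\Hh_V$ continuously, where $s,t>k/2$. Let $\Omega$ be the event that Lemma \ref{lem:sampling} holds for $\sigma=s$ and $\sigma=t$. Let $1\le N\le\Nm$ and $\gamma=N^{-2s-2t}$.

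1) On $\Omega$, every $u\in\Hh_K$ satisfies
\begin{equation}\label{eq:stab}
\|u\|^2+N^{-2s}\|u\|_{H^s}^2\le CN^{2t}R_\gamma(u,0).
\end{equation}

2) Let $E\subset\Hh_K$ be a finite-dimensional space on which $\|u\|_{H^s}^2\le(2M)^{-1}\Nm^{2s}\|u\|^2$. Let $(e_j)$ be an $L^2$-orthonormal basis of $E$ and $P$ the $L^2$-projection onto $E$. Put
\[
\Theta\coloneqq\|1-P\|^2_{\mathrm{HS}(\Hh_V,L^2)}+\gamma\sum_j\|e_j\|_K^2,
\]
where $\mathrm{HS}$ denotes the Hilbert--Schmidt norm. Then
\begin{equation}\label{eq:noise}
\E\,1_\Omega J_\gamma(\eps)\le\frac{C\Theta}m,\qquad
\E\,1_\Omega\|f_\gamma[\eps]\|^2\le\frac Cm\big(\dim E+N^{2t}\Theta\big).
\end{equation}
\end{theorem}

\begin{proof}
1) Put $\delta=N^{-s}\|u\|_{H^s}$. Lemma \ref{lem:sampling} and \eqref{eq:JB} give
\[
\|u\|\le C(|u|_m+\delta),\qquad|u|_m\le C(\|u\|+\delta),\qquad|u-P_Nu|_m\le C\delta .
\]
Since $\|P_Nu\|_V\le CN^t\|u\|$, it follows from \eqref{eq:dual} that
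\[
|u|_m^2=\la u,P_Nu\ra_m+\la u,u-P_Nu\ra_m\le CN^t\|Au\|\,\|u\|+C(\|u\|+\delta)\delta .
\]
Hence $\|u\|\le C(N^t\|Au\|+\delta)$, which implies \eqref{eq:stab}.

2) Condition on a design in $\Omega$. The Gram matrix $G=(\la e_i,e_j\ra_m)$ is at least $1/(4M)$ by Lemma \ref{lem:sampling}. Let $\Pi$ be the $|\cdot|_m$-orthogonal projection onto $E$, and put $u_0=\Pi\eps$. The coefficients of $u_0$ are centered, with covariance at most $(M/m)G^{-1}\le C/m$. Therefore
\[
\E\|u_0\|^2\le\frac Cm\dim E,\qquad\E\|u_0\|_K^2\le\frac Cm\sum_j\|e_j\|_K^2 .
\]
If $(w_n)$ is an orthonormal basis of $\Hh_V$, then
\[
\E\|A(\eps-u_0)\|^2=\sum_n\E\la\eps,w_n-\Pi w_n\ra_m^2\le\frac Mm\sum_n|w_n-Pw_n|_m^2 .
\]
Averaging over the design yields $\E\,1_\Omega R_\gamma(u_0,\eps)\le C\Theta/m$, and the first bound follows. By \eqref{eq:pyth} and \eqref{eq:stab}, $\|u_0-f_\gamma[\eps]\|^2\le CN^{2t}R_\gamma(u_0,\eps)$. This gives the second.
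\end{proof}

The complement of $\Omega$ is negligible in all our upper bounds. Indeed, $\gamma\|f_\gamma[v]\|_K^2\le|v|_m^2$, and $H^\beta\subset L^q$ for some $q>2$ when $\beta>0$. Also $\PP(\Omega^c)$ decays faster than any power of $m$. So if $1/\gamma$ is at most a power of $m$, H\"older's inequality gives
\begin{equation}\label{eq:bad}
\E\,1_{\Omega^c}\|f_\gamma[\eps]\|_K^2\le C/m,\qquad
\E\,1_{\Omega^c}\big(\|f_\gamma[r]\|_K^2+\|r\|^2\big)\le C\|r\|_{H^\beta}^2/m .
\end{equation}

It remains to identify $\Hh_V$. For $n\in\{1,2,\dots\}^d$ put $|n|=\max_ln_l$ and $\Pi_n=\prod_ln_l$. Let $c_n$ be the $L^2$-normalized multiple of $\prod_l\cos(\pi(n_l-1)x_l)$ on the cube.

\begin{lemma}\label{lem:HV}
1) For orthants, $H^d\subset\Hh_V$ continuously. On the cube, $\|w\|_V^2\asymp\sum_n\Pi_n^2\la w,c_n\ra_{L^2}^2$.

2) For half-spaces, $\Hh_V=H^{(k+1)/2}$ with equivalent norms.
\end{lemma}

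\begin{proof}
1) For $a^+>1$, the kernel $a^+-\max(x,\xi)$ on $[0,1]$ reproduces the squared norm $\int_0^1(w')^2+w(1)^2/(a^+-1)$. This is equivalent to the squared $H^1$-norm, which the cosines diagonalize. Taking tensor products proves both claims on the cube, and likewise the inclusion on any rectangle inside $\operatorname{int}Q$. For a manifold, extend boundedly from $H^d(\Xx)$ to $H^d(\R^d)$ and restrict.

2) Let $\lambda$ be a finite signed measure on $\Xx$, and $\lambda_\omega$ its image under $x\mapsto\omega\cdot x$. By the one-dimensional case of 1) and polar coordinates,
\[
\|\lambda\|_*^2\asymp\int_{S^{d-1}}\|\lambda_\omega\|_{H^{-1}(\R)}^2\,d\omega\asymp\int_{\R^d}\frac{|\hat\lambda(\xi)|^2\,d\xi}{|\xi|^{d-1}(1+|\xi|^2)}\asymp\|\lambda\|_{H^{-(d+1)/2}(\R^d)}^2 .
\]
In the last step we use that the final norm controls $\sup_{|\xi|\le1}|\hat\lambda(\xi)|$, because $\Xx$ is compact. By the trace theorem, $\|\cdot\|_*$ is thus equivalent to the dual norm of $H^{(k+1)/2}(\Xx)$. Applying this to finitely supported $\lambda$ shows that the two reproducing kernels dominate each other up to constants, so the spaces coincide.
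\end{proof}

\begin{remark}[Comparison with Vapnik's theorem]\label{rem:general}
The bounds in \cite[Chapter 7]{Vapnik1998} and \cite[Theorem 2.1]{Le2026} need the errors in the operator and in the right-hand side to be $O(\sqrt\gamma)$. These errors have order $m^{-1/2}$, whereas the optimal parameters below satisfy $m\gamma\to0$. For this reason Theorem \ref{thm:general} works directly with the empirical operator. Its first part is an empirical form of Natterer's interpolation argument \cite{Natterer1984}. Inequalities like Lemma \ref{lem:sampling} are classical for smoothing splines \cite{Utreras1988}. On a Euclidean ball, Lemma \ref{lem:HV}(2) is in \cite{Bach2023}.
\end{remark}

\section{The exact rate of the estimator with orthants}\label{sec:orthant}

In this section $\Xx=[0,1]^d$, the test functions are orthants, and $t=d$. Recall $\rho_m$ and $d_*$ from \eqref{eq:rho}, and put
\[
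\theta=\frac{s+d}{s+1},\qquad\gamma_*=m^{-\frac{2s+2}{2s+1}},\qquad N_*=\gamma_*^{-\frac1{2s+2d}} .
\]
Then $d_*=2d-\theta$, $m=N_*^{2s+d_*}$, $\rho_m=N_*^{-2s}$ and $\gamma_*=\gamma_*^{1/(2s+2)}/m$.

\begin{theorem}\label{thm:main}
Let $K$ be any kernel such that $\Hh_K=H^s$ with equivalent norms, where $s>d/2$.

1) We have $\sup_{\mu\in\Pp^s}\E\|f_{\gamma_*}-r\|^2\le C\rho_m$.

\noindent Assume in addition that $d\ge2$ and $s\ge3d/2$.

2) For every $\delta>0$ there is $c>0$ such that, for all large $m$,
\[
\sup_{\mu\in\Pp^s}\ \mu^m\Big\{\inf_{\gamma>0}\|f_\gamma-r\|^2\ge c\rho_m\Big\}\ge1-\delta .
\]

3) There is a single $\mu\in\Pp^s$ under which, in probability,
\[
\frac{\log\inf_{\gamma>0}\|f_\gamma-r\|^2}{\log m}\longrightarrow-\frac{2s}{2s+d_*} .
\]

In 2) and 3) the noise can be taken standard Gaussian and independent of $x$. The density $p$ can be taken arbitrarily close to $1$ in $C^a(\Xx)$, for any given $0\le a<(d-1)(s-1)/(s+d)$.
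\end{theorem}

The infimum over $\gamma$ is inside the probability. Hence 2) and 3) apply to every rule for choosing $\gamma$, including rules that know $r$.

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
For $\gamma\le1$ put $N=\gamma^{-1/(2s+2d)}$ and $L=\gamma^{-1/(2s+2)}=N^\theta$, so that $N\le L\le N^d$. Let $E$ be spanned by the $c_n$ with $n$ in
\[
\Lambda\coloneqq\{n:\gamma|n|^{2s}\le\Pi_n^{-2}\}.
\]
Even periodic extension gives $\|\sum\alpha_nc_n\|_{H^s}^2\le C\sum|n|^{2s}\alpha_n^2$. Since $|n|\le L$ on $\Lambda$, Theorem \ref{thm:general}(2) applies when $L\le c\Nm$. By Lemma \ref{lem:HV},
\[
\Theta\le C\sum_n\min\big(\Pi_n^{-2},\gamma|n|^{2s}\big).
\]
By symmetry it suffices to sum over $n$ with $|n|=n_1$. Fix $n_2,\dots,n_d$, with product $b$. The two entries of the minimum agree at $n_1=Lb^{-1/(s+1)}$, so
\[
\sum_{n_1\ge1}\min\big(b^{-2}n_1^{-2},\gamma n_1^{2s}\big)\le CL^{-1}b^{-2+1/(s+1)} .
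\]
This is summable over $n_2,\dots,n_d$. Thus the whole sum, and $\Theta$, are at most $C/L$. Also
\[
\dim E\le N^d+\sum_{n\in\Lambda}(|n|/N)^{2s}=N^d+N^{2d}\sum_{n\in\Lambda}\gamma|n|^{2s}\le CN^{2d}/L .
\]
We conclude that, for $1\le L\le c\Nm$,
\begin{equation}\label{eq:J}
\E\,1_\Omega J_\gamma(\eps)\le\frac{C\gamma^{1/(2s+2)}}m,\qquad\E\,1_\Omega\|f_\gamma[\eps]\|^2\le\frac{CN^{2d}}{Lm}.
\end{equation}
By \eqref{eq:pyth} and \eqref{eq:stab}, $\|r-f_\gamma[r]\|^2\le CN^{2d}\gamma\|r\|_K^2\le CN^{-2s}$ on $\Omega$. For $\gamma=\gamma_*$ we have $L=m^{1/(2s+1)}=o(\Nm)$ and $N^{2d}/(Lm)=N^{-2s}=\rho_m$. Now use \eqref{eq:bad}.
\end{proof}

For the lower bounds, let $d\ge2$, $s\ge3d/2$, and let the noise be standard Gaussian and independent of $x$. Then
\begin{equation}\label{eq:numbers}
s\ge3,\qquad1<\theta<2,\qquad\rho_m\le m^{-3/5}.
\end{equation}
We divide the parameters into ranges at
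\[
\gamma_-\coloneqq(m\rho_m)^{-(2s+2d)/d}=\gamma_*^{d_*/d}.
\]
Since $d<d_*<2d$, we have $m^{-2}\le\gamma_-\le\gamma_*$.

\subsection*{Construction of the design}
Fix $\Phi\in C_c^\infty(0,1)$ with $\int\Phi=0$ and $\Phi=1$ on $[\frac14,\frac12]$. Let $\psi\ne0$ be the derivative of order $\lceil s\rceil$ of a function in $C_c^\infty(0,1)$. Write $x=(x_1,x')$, and let $\{\cdot\}$ denote the fractional part. For an integer $L\ge1$ and any square integrable $q_i$, integration by parts in $x_1$ and interpolation give
\begin{equation}\label{eq:osc}
\Big|\int uz\,dx\Big|\le CL^{-s}\|u\|_{H^s}\|z\|\quad\text{if }z=\sum_{i=0}^{L-1}\psi(Lx_1-i)q_i(x').
\end{equation}

The density depends on two integers $B\ge4$ and $j_0$. The constants $c,C$ below do not depend on them. For $j\ge j_0$ put
\[
N_j=2^j,\qquad L_j=2^{\lceil\theta j\rceil+2},\qquad W_j=B+j-j_0,
\]
and choose disjoint intervals $T_j\subset(0,\frac12)$ of lengths $W_j^{-2}$. Fix $j$ and omit it from $N$, $L$ and $W$.

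Consider each interval $\Delta=[b/N,(b+1)/N]\subset T_j$ with $b$ an integer. Its second quarter consists of $L/(4N)$ intervals $[i/L,(i+1)/L]$. The number $L/(4N)$ divides $N^{d-1}$. Split the $N^{d-1}$ grid cubes of side $1/N$ in $[0,1]^{d-1}$ into $L/(4N)$ groups of equal size, and assign one group to each of these indices $i$. Let $G_i$ be the union of the cubes assigned to $i$, and put
\[
\Delta_i=\Delta,\qquad h_i(x')=1_{G_i}(x')\prod_{l\ge2}\Phi(\{Nx_l\}).
\]
Let $\Ii_j$ be the set of all indices obtained in this way. The sets $\Delta_i\times G_i$ have disjoint interiors, and $\int h_i^2\asymp|G_i|=4N/L$. Define
\[
p_j=\kappa\sum_{i\in\Ii_j}\psi''(Lx_1-i)h_i(x'),\qquad\kappa=W^8L^2N^{-d-1},\qquad p=1+\sum_{j\ge j_0}p_j .
\]
We have $\int p_j=0$ and $\|p_j\|_{C^a}\le CW^8N^{(2+a)\theta-d-1}$. The exponent of $N$ is negative exactly when $a<(d-1)(s-1)/(s+d)$. For such $a$ and fixed $B$, it follows that $\|p-1\|_{C^a}\to0$ as $j_0\to\infty$.

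We always take $j_0$ so large, in terms of $B$, that $\frac12\le p\le2$ and $N_j\ge4W_j^2$ for all $j\ge j_0$. Then $p$ is a probability density and $|\Ii_j|\asymp L_jW_j^{-2}$.

\begin{proposition}\label{prop:middle}
Let $B$ be sufficiently large, let $j_0\le j_*\coloneqq\lfloor\log_2N_*\rfloor$, and put $W_*=W_{j_*}$. Let $\|r\|_{H^s}\le1$. With probability at least $1-C/W_*-o(1)$,
\[
\|f_\gamma-r\|^2\ge cW_*^{-27}\rho_m\qquad\text{for all }\gamma\in[\gamma_-,W_*^2\gamma_*].
\]
For fixed $B$, the term $o(1)$ is uniform in $j_0$ and $r$.
\end{proposition}

\begin{proof}
We show that the estimator must fit the noise against certain functions $z_i$, and that it can do so only by moving far from $r$.

\underline{Step 1.} {\it Test functions.} For $i\in\Ii_j$ define
\begin{gather*}
\phi_i=\sqrt L\,1_{\Delta_i}(x_1)\Phi(\{Nx_1\})h_i(x'),\qquad z_i=\sqrt L\,\psi(Lx_1-i)q_i(x'),\\
q_i(x')=\frac L{N|Q|}\int\prod_{l\ge2}\big(a_l^+-\max(x_l,\xi_l)\big)h_i(\xi')^2\,d\xi' .
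\end{gather*}
Since $a_l^+>1$, we have $q_i\asymp1$. Hence $\|\phi_i\|\asymp\|z_i\|\asymp1$, and within each family the supports are disjoint. By construction,
\[
\phi_i\,(p-1)=\phi_ip_j=\kappa\sqrt L\,\psi''(Lx_1-i)h_i^2 .
\]
For $w\in C_c^\infty(0,1)$ we have $\int_0^1(a_1^+-\max(x_1,\xi_1))w''(\xi_1)\,d\xi_1=-w(x_1)$. Therefore
\begin{equation}\label{eq:convert}
\int V(x,\xi)\phi_i(\xi)p_j(\xi)\,d\xi=-\kappa NL^{-3}z_i(x)=-W^8N^{-d}L^{-1}z_i(x).
\end{equation}

For a unit vector $(\alpha_i)$, the function $\phi=\sum\alpha_i\phi_i$ is a linear combination of rescaled copies of $\Phi^{\otimes d}$ in distinct cubes of side $1/N$. As $\int\Phi=0$, the distribution function of each copy is supported in the same cube. Consequently
\begin{equation}\label{eq:cheap}
\|\phi\|_K\le CN^s,\qquad\|\phi\,dx\|_*\le CN^{-d}.
\end{equation}

\underline{Step 2.} {\it A good event.} Put $\Gamma_j=W_j^8N_j^{-2s-2d}$. Call $j\ge j_*$ \emph{relevant} if $\Gamma_j\ge\gamma_-$. For relevant $j$, both $j$ and $W$ are $O(\log m)$, and $N^d\le N_*^{d_*+o(1)}$. Hence
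\begin{equation}\label{eq:room}
N^{2d}L\le N_*^{(2d+\theta)(2d-\theta)/d+o(1)}\le N_*^{4d}\le m^{1-c},
\end{equation}
because $m\ge N_*^{5d-\theta}$ and $\theta<d$. In particular $L^2\le L^d\le Cm^{1-c}$.

Let $\sigma=7s/20$, which exceeds $d/2$. We claim that with probability at least $1-C/W_*-o(1)$, for all relevant $j$,
\begin{align}
J_{\Gamma_j}(\eps)&\le W^2\,\Gamma_j^{1/(2s+2)}/m,\label{eq:e1}\\
\textstyle\sum_i\|\phi_i(\hat\mu-\mu_\Xx)\|_*^2&\le N^{-2d},\label{eq:e2}\\
\textstyle\sum_i\|z_i(\hat\mu-\mu_\Xx)\|_{(H^\sigma)'}^2&\le(L/m)\log^2m,\label{eq:e3}\\
\textstyle\sum_i\la\eps,z_i\ra_m^2&\ge cW^{-2}L/m.\label{eq:e4}
\end{align}
Since $1\le\Gamma_j^{-1/(2s+2)}\le L=o(\Nm)$, we may use \eqref{eq:J}. By Markov's inequality, the probability that $\Omega$ holds and \eqref{eq:e1} fails is at most $CW_j^{-2}$. These bounds sum to at most $C/W_*$. By \eqref{eq:mean} and \eqref{eq:room}, inequalities \eqref{eq:e2} and \eqref{eq:e3} fail with probabilities at most $Cm^{-c}$ and $C/\log^2m$.

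For \eqref{eq:e4}, note that $|z_i|_m^2$ has mean $\asymp1$ and variance at most $CL/m$. So $|z_i|_m^2\ge c$ for all $i$, except with probability $CL^2/m$. Given such a design, the $\la\eps,z_i\ra_m$ are independent centered Gaussian variables with variances at least $c/m$. By Chebyshev's inequality, \eqref{eq:e4} then fails with probability at most $C/|\Ii_j|\le m^{-c}$. There are $O(\log m)$ relevant $j$, so the claim follows. We work on this event from now on.

\underline{Step 3.} {\it The noise is fitted.} Let $\gamma\in[\gamma_-,W_*^2\gamma_*]$. Since $\Gamma_{j_*}\ge\gamma$, there is a largest $j\ge j_*$ with $\Gamma_j\ge\gamma$. This $j$ is relevant, and
\[
\gamma\asymp W^8N^{-2s-2d}\asymp W^8L^{-2s-2}.
\]
Thus $\gamma^{1/(2s+2)}\le CW/L$, as $s\ge3$. From $\gamma\le W^2\gamma_*$ we also get $\gamma^{(2s+1)/(2s+2)}\le W^2/m$. So $\gamma\le CW^3/(Lm)$, and by \eqref{eq:e1}
\[
J\coloneqq J_\gamma(y)\le2\gamma\|r\|_K^2+2J_{\Gamma_j}(\eps)\le CW^3/(Lm).
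\]
Put $u=f_\gamma-r$ and $X=N^d/\sqrt{Lm}$. Then
\begin{equation}\label{eq:uK}
\|u\|_K^2\le\frac{2J}\gamma+2\|r\|_K^2\le\frac{CW^3}{Lm\gamma}\le CW^{-5}N^{2s}X^2 .
\end{equation}
Since $\gamma\ge m^{-2}$, the second inequality also gives $\|u\|_K^2\le m$.

By \eqref{eq:e4} there is a unit vector $(\alpha_i)$ such that $z=\sum\alpha_iz_i$ satisfies $\la\eps,z\ra_m\ge cW^{-1}\sqrt{L/m}$. Let $\phi=\sum\alpha_i\phi_i$, and let $e=y-f_\gamma=\eps-u$ be the residual vector. Equation \eqref{eq:normal} reads
\[
\gamma\la f_\gamma,\phi\ra_K=\big\la e\hat\mu,\ \phi\,dx+\phi p_j\,dx+\phi(\hat\mu-\mu_\Xx)\big\ra_* .
\]
Both $\|e\hat\mu\|_*^2$ and $\gamma\|f_\gamma\|_K^2$ are at most $J$. By \eqref{eq:convert}, \eqref{eq:cheap} and \eqref{eq:e2},
\[
W^8N^{-d}L^{-1}|\la e,z\ra_m|\le C\sqrt J\,\big(\sqrt\gamma N^s+N^{-d}\big)\le CW^4N^{-d}\sqrt J .
\]
Hence $|\la e,z\ra_m|\le CW^{-5/2}\sqrt{L/m}$. As $W\ge B$ and $B$ is large,
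\begin{equation}\label{eq:fitted}
\la u,z\ra_m\ge cW^{-1}\sqrt{L/m}.
\end{equation}

\underline{Step 4.} {\it The cost of fitting.} We may assume $\|u\|^2\le\rho_m$. Write
\[
\la u,z\ra_m=\int uz\,dx+\int uz\,d(\hat\mu-\mu_\Xx)+\int uzp_j\,dx .
\]
By \eqref{eq:osc}, \eqref{eq:uK} and $N^{s+d}\asymp L^{s+1}$, the first integral is at most $CW^{-5/2}\sqrt{L/m}$.

By \eqref{eq:GN} and \eqref{eq:numbers}, $\|u\|_{H^\sigma}^2\le Cm^{-\frac35\cdot\frac{13}{20}+\frac7{20}}=Cm^{-1/25}$. So \eqref{eq:e3} bounds the second integral by $Cm^{-1/50}(\log m)\sqrt{L/m}$. For large $B$ and $m$, these two terms together are at most half of the right side of \eqref{eq:fitted}.

For the third integral, use the one-dimensional inequality
\[
\sup_{x_1\in\Delta_i}u^2\le CN\int_{\Delta_i}\big(u^2+N^{-2}(\partial_1u)^2\big)dx_1 .
\]
Apply the Cauchy--Schwarz inequality on each $G_i$ and then in $i$. Since the sets $\Delta_i\times G_i$ do not overlap, we obtain
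\begin{align*}
\Big|\int uzp_j\,dx\Big|&\le\frac{C\kappa}{\sqrt L}\sum_i|\alpha_i|\int_{G_i}\sup_{x_1\in\Delta_i}|u|\,dx'\\
&\le\frac{C\kappa N}L\big(\|u\|+N^{-1}\|u\|_{H^1}\big).
\end{align*}
Here $\kappa N/L=W^8X^{-1}\sqrt{L/m}$. Put $\zeta=\|u\|/X$. By \eqref{eq:GN} and \eqref{eq:uK}, $N^{-1}\|u\|_{H^1}\le CX\zeta^{1-1/s}$. Thus \eqref{eq:fitted} gives
\[
\zeta+\zeta^{1-1/s}\ge cW^{-9}.
\]
As $s\ge3$, this implies $\zeta^2\ge cW^{-27}$. Finally, $X^2\asymp2^{(j-j_*)d_*}\rho_m$ and $W\le W_*(1+j-j_*)$. Therefore $\|u\|^2\ge cW_*^{-27}\rho_m$.
\end{proof}

The next lemma, proved in Appendix \ref{sec:small}, covers all smaller parameters.

\begin{lemma}\label{lem:small}
Uniformly over $\frac12\le p\le2$ and $\|r\|_{H^s}\le1$, with probability $1-o(1)$ we have $\|f_\gamma-r\|^2\ge c\rho_m$ for all $0<\gamma\le\gamma_-$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
Take $j_0=j_*$, so that $W_*=B$. Put $N=N_{j_*}$ and
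\[
\Psi=1_{\{x_1>1/2\}}\prod_{l=1}^d\psi(\{Nx_l\}),\qquad r=c_0N^{-s}\Psi,
\]
with a constant $c_0>0$ such that $\|r\|_{H^s}\le1$. Proposition \ref{prop:middle} and Lemma \ref{lem:small} cover all $\gamma\le\gamma_+\coloneqq B^2\gamma_*$.

On the support of $r$ we have $p=1$. As in \eqref{eq:cheap}, $\|r\mu_\Xx\|_*\le CN^{-s-d}$. By \eqref{eq:mean},
\[
\E J_{\gamma_+}(r)\le\E\|Ar\|^2\le CN^{-2s}(N^{-2d}+m^{-1})\le C\gamma_* .
\]
By \eqref{eq:J}, $\E\,1_\Omega J_{\gamma_+}(\eps)\le CB^{1/4}\gamma_*$. Hence $J_{\gamma_+}(y)/\gamma_+\le B^{-3/4}$ with probability at least $1-C/B-o(1)$. On this event, $\|f_\gamma\|_K^2\le J_\gamma(y)/\gamma\le B^{-3/4}$ for every $\gamma\ge\gamma_+$. Then \eqref{eq:osc} gives
\[
\|\Psi\|\,\|r-f_\gamma\|\ge\int(r-f_\gamma)\Psi\,dx\ge(c-CB^{-3/8})N^{-s}.
\]
Since $\|\Psi\|\asymp1$ and $N^{-2s}\asymp\rho_m$, it remains to choose $B$ large in terms of $\delta$.
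\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(3)]
Fix $B$ and $j_0$, and hence $p$. Then $W_*\asymp\log m$. For any $r$ with $\|r\|_{H^s}\le1$, Proposition \ref{prop:middle} and Lemma \ref{lem:small} give, with probability tending to one,
\[
\inf_{\gamma\le\gamma_*}\|f_\gamma-r\|^2\ge c\rho_m(\log m)^{-27}.
\]

We now choose $r$. Let $(e_n)$ be an orthonormal basis of $\Hh_K$ that is orthogonal in $L^2$, with $\|e_n\|$ nonincreasing. By \eqref{eq:JB} and the min-max principle, $\|e_n\|\asymp n^{-s/d}$. For $j\ge1$ choose $\varphi_j$ in the span of $\{e_n:2^j<n\le2^{j+1}\}$, with $\|\varphi_j\|_K=1$, such that $\varphi_jp$ is orthogonal in $L^2$ to the $2^j-1$ cosines $c_n$ with smallest $\Pi_n$. This is possible by counting dimensions.

Since $\sum_n\Pi_n^{-b}<\infty$ for every $b>1$, all the other cosines have $\Pi_n\ge2^{(1-o(1))j}$. Lemma \ref{lem:HV} and \eqref{eq:mean} therefore give
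\[
\E\|A\varphi_j\|^2\le C2^{-2sj/d}\big(2^{-(2-o(1))j}+m^{-1}\big).
\]
Put $r=c_0\sum_jj^{-1}\varphi_j$, with $c_0>0$ such that $\|r\|_{H^s}\le1$.

Fix $\eta>0$ and take $j$ with $2^j\asymp N_*^dm^\eta$. Then $\E\|A\varphi_j\|^2\le C\gamma_*m^{-3\eta}$. Also $J_{\gamma_*}(y)/\gamma_*$ is bounded in probability, by \eqref{eq:J}. So by \eqref{eq:normal}, with probability tending to one, every $\gamma\ge\gamma_*$ satisfies
\[
|\la f_\gamma,\varphi_j\ra_K|\le\big(J_{\gamma_*}(y)/\gamma_*\big)^{1/2}\gamma_*^{-1/2}\|A\varphi_j\|\le m^{-\eta}.
\]
But $\la r,\varphi_j\ra_K=c_0/j$. Expanding $f_\gamma-r$ in the basis $(e_n)$, we get
\[
\|f_\gamma-r\|^2\ge c2^{-2sj/d}\la f_\gamma-r,\varphi_j\ra_K^2\ge cj^{-2}m^{-2s\eta/d}\rho_m .
\]
As $\eta$ is arbitrary, this proves the lower bound. The upper bound follows from part 1) and Markov's inequality.
\end{proof}

\begin{remark}[Comparison with L\^e \cite{Le2026}]\label{rem:Le}
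Theorem 3.10 of \cite{Le2026} gives uniform consistency in every $C^n$, without a rate, for a smooth kernel $K$ and $r$ in a ball of $\Hh_K$. Under our bounds on the density and the conditional variance, Theorem \ref{thm:general} supplies a rate on the cube and on closed manifolds. Take $\gamma=1/m$ and $u=f_\gamma-r$. By \eqref{eq:pyth}, $\E R_\gamma(u,0)\le\E R_\gamma(r,y)\le C/m$. Now $\Hh_K\subset H^s$ for every $s$, and \eqref{eq:stab}, \eqref{eq:GN} and \eqref{eq:bad} give $\E\|u\|_{H^a}^2\le Cm^{-1+(a+d)/(s+d)}$ for $a\le s$. Hence
\[
\E\|f_{1/m}-r\|_{C^n}^2\le C_{n,\eta}\,m^{-1+\eta}\qquad\text{for all }n\text{ and }\eta>0 .
\]
A gap of a power of $m$ therefore cannot occur in that model. This is why Theorem \ref{thm:main} concerns finite smoothness.
\end{remark}

\begin{remark}[Scope]
For $d=1$ we have $d_*=1$, so orthants attain the minimax rate. For $d\ge2$ and $d/2<s<3d/2$ we have proved only the upper bound. Our lower bounds use uniform $\nu$ and densities of finite smoothness. They make no claim about the exactly uniform design.
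\end{remark}

\section{Estimating conditional expectation with half-spaces}\label{sec:half}

We now show that the loss in Theorem \ref{thm:main} comes from the choice of orthants. In this section $y$ may take values in a separable Hilbert space $\mathcal G$. The class $\Pp^\beta$ is defined as before, using the norm of $\mathcal G$, and \eqref{eq:est} is minimized over $\Hh_K\otimes\mathcal G$. If $g$ is the feature map of a kernel on $\Yy$, then $r$ is the conditional mean embedding.

\begin{theorem}\label{thm:half}
Let the test functions be half-spaces, and let $\Hh_K=H^s$ with equivalent norms, where $s>k/2$. Let $\gamma=m^{-(2s+k+1)/(2\beta+k)}$.

1) If $0<\beta\le s$, then
\begin{equation}\label{eq:minimax}
\sup_{\mu\in\Pp^\beta}\E\|f_\gamma-r\|^2\le Cm^{-2\beta/(2\beta+k)} .
\end{equation}

2) Suppose that $\Xx$ is a closed manifold and $\|f\|_K=\|(1-\Delta_\Xx)^{s/2}f\|$, where $\Delta_\Xx$ is the Laplace--Beltrami operator. Then \eqref{eq:minimax} holds for $0<\beta\le2s$. It also holds for $2s<\beta\le2s+(k+1)/2$, if $p$ is restricted to a bounded subset of $C^a(\Xx)$ for some $a>\beta-2s$.
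\end{theorem}

\begin{proof}
Put $t=(k+1)/2$ and $N=m^{1/(2\beta+k)}$. Then $N=o(\Nm)$ and $\gamma=N^{-2s-2t}$. By Lemma \ref{lem:HV}, $\Hh_V=H^t$. By \eqref{eq:bad} we may work on $\Omega$. In the first three steps $\mathcal G=\R$.

\underline{Step 1.} {\it Variance.} Apply Theorem \ref{thm:general}(2) with $E=E_N$. The operator $P_{2N}-P_N:H^t\to L^2$ has rank at most $CN^k$ and norm at most $CN^{-t}$. Summing over dyadic multiples of $N$ gives $\|1-P_N\|_{\mathrm{HS}(\Hh_V,L^2)}\le CN^{k/2-t}$. Also $\gamma\sum_j\|e_j\|_K^2\le CN^{k-2t}$ by \eqref{eq:JB}. Hence
\[
\E\|f_\gamma[\eps]\|^2\le CN^k/m=CN^{-2\beta}.
\]
It remains to prove
\begin{equation}\label{eq:bias}
\E\,1_\Omega\|f_\gamma[r]-r\|^2\le CN^{-2\beta}\|r\|_{H^\beta}^2 .
\end{equation}

\underline{Step 2.} {\it Bias for $\beta\le s$.} Let $r_0$ be the $|\cdot|_m$-orthogonal projection of $r$ onto $E_N$, and put
\[
\delta=|r-P_Nr|_m+N^{-\beta}\|r\|_{H^\beta}.
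\]
Then $\E\delta^2\le CN^{-2\beta}\|r\|_{H^\beta}^2$. We have $|r-r_0|_m\le\delta$ and $\|r_0-P_Nr\|\le C|r_0-P_Nr|_m\le C\delta$. By \eqref{eq:JB}, it follows that $\|r_0-r\|\le C\delta$ and $\|r_0\|_K\le CN^s\delta$.

If $\|w\|_V\le1$, Lemma \ref{lem:sampling} with $\sigma=t$ gives $|w-P_Nw|_m\le CN^{-t}$. So
\[
\la r-r_0,w\ra_m=\la r-r_0,w-P_Nw\ra_m\le CN^{-t}\delta .
\]
Thus $R_\gamma(r_0,r)\le CN^{-2t}\delta^2$. By \eqref{eq:pyth} and \eqref{eq:stab}, $\|f_\gamma[r]-r_0\|\le C\delta$, and \eqref{eq:bias} follows.

\underline{Step 3.} {\it Bias for $\beta>s$.} Put $u=r-f_\gamma[r]$ and $Z=N^tR_\gamma(u,0)^{1/2}$. Equation \eqref{eq:normal} with $\phi=u$ gives
\[
Z^2=N^{-2s}\la r,u\ra_K .
\]
Moreover $\|Au\|\le N^{-t}Z$. By \eqref{eq:stab} and \eqref{eq:GN}, $\|u\|_{H^b}\le CN^bZ$ for $0\le b\le s$. If $\beta\le2s$, then
\[
\la r,u\ra_K\le C\|r\|_{H^\beta}\|u\|_{H^{2s-\beta}}\le CN^{2s-\beta}\|r\|_{H^\beta}Z,
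\]
which proves \eqref{eq:bias}.

Now let $b=\beta-2s\in(0,t]$, and put $q=p^{-1}(1-\Delta_\Xx)^sr$. Functions in $C^a$ are multipliers of $H^b$, so $\|q\|_{H^b}\le C\|r\|_{H^\beta}$. We have
\[
\la r,u\ra_K=\int(q-P_Nq)u\,d\mu_\Xx+\la P_Nq,u\ra_m+\int(P_Nq)u\,d(\mu_\Xx-\hat\mu).
\]
By \eqref{eq:JB} and \eqref{eq:dual}, the first two terms are at most $CN^{-b}\|q\|_{H^b}Z$. The third is at most $CUZ$, where $U$ is the norm of $(P_Nq)(\mu_\Xx-\hat\mu)$ dual to $(\|\cdot\|^2+N^{-2s}\|\cdot\|_{H^s}^2)^{1/2}$. By \eqref{eq:GN} and \eqref{eq:mean},
\[
\E U^2\le CN^k\|q\|^2/m\le CN^{-2b}\|q\|^2 .
\]
Therefore $Z\le CN^{-2s}(N^{-b}\|q\|_{H^b}+U)$, which again gives \eqref{eq:bias}.

\underline{Step 4.} {\it Hilbert-space-valued responses.} The estimator acts separately on each coordinate in an orthonormal basis of $\mathcal G$. The bias bounds are quadratic in $r$, so they can be summed over the coordinates. Let $\mathbf e_i$ be the standard basis of $\R^m$. Given the design, the variance equals
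\[
\sum_i\E\big[\|\eps_i\|_{\mathcal G}^2\mid x_i\big]\,\|f_\gamma[\mathbf e_i]\|^2 .
\]
This is at most $M$ times the variance for scalar noise of variance one, which was bounded in Step 1.
\end{proof}

\begin{remark}[Comparison with least squares]\label{rem:LS}
The rate in \eqref{eq:minimax} is the minimax rate in the intrinsic dimension $k$, cf.\ \cite{Stone1982}. For conditional mean embeddings, optimal rates for ridge regression are proved in \cite{LMMG2022}. Ridge regression, however, saturates at $\beta=2s$. Take the kernel of Theorem \ref{thm:half}(2), a scalar $r\ne0$ in $H^{2s}$, and a conditional variance bounded below. Li, Zhang and Lin \cite[Theorem 3.1]{LZL2023} show that, for every sequence of ridge parameters tending to zero, the risk given the design is at least of order $m^{-4s/(4s+k)}$ in probability.

If in addition $p$ is H\"older continuous and $r\in H^\beta$ for some $\beta>2s$, then Theorem \ref{thm:half}(2) gives a risk smaller by a power of $m$. In this sense the half-space estimator has the advantage over least squares that motivated the $V$-matrix.
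\end{remark}

\begin{remark}[Comparison with other methods]\label{rem:other}
The proof of Theorem \ref{thm:half} uses only that $\Hh_V=H^t$ for some $t>k/2$. It therefore also applies to Mat\'ern kernels $V$, with $k+1$ replaced by $2t$. For general $V$, \eqref{eq:est} is the kernel maximum moment loss \cite{ZISM2020} in which the regressor is its own instrument. Error bounds for that loss under source conditions are discussed in \cite{OR2025}. Orthants were used for parametric moment models in \cite{DL2004}. Half-spaces were used for testing regression models in \cite{Escanciano2006}, and for density estimation in \cite{GJPS2024}.
\end{remark}

\appendix
\section{Proof of Lemma \ref{lem:small}}\label{sec:small}

We bound the Sobolev norm of the error from above and its values on the sample from below. Steps 1 and 3 adapt the approach to kernel interpolation in \cite{RZ2019,Buchholz2022}.

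For $\gamma\le\gamma_-$ put $u_\gamma=f_\gamma-r$ and $N=\min(\gamma^{-1/(2s+2d)},\Nm)$. Then $m\rho_m\le N^d\le m$. The conclusion of each step holds simultaneously for all such $\gamma$, with probability $1-o(1)$.

\underline{Step 1.} {\it The Sobolev norm.} We claim that
\begin{equation}\label{eq:A1}
\|u_\gamma\|_K^2\le m^{-1+o(1)}N^{3s+d/2}.
\end{equation}
By Markov's inequality we may assume $\|A\eps\|^2\le(\log m)/m$. Since $\gamma\le1/m$, \eqref{eq:pyth} gives $\gamma\|u_\gamma\|_K^2\le R_\gamma(r,y)\le C(\log m)/m$. As $2s+2d\le3s+d/2$, this proves \eqref{eq:A1} when $N<\Nm$.

For the other case, let $h_0=(m^{3/2}\log m)^{-1/d}$. By first moment bounds, the following hold with probability $1-o(1)$:
\begin{itemize}
\item no ball of radius $h_0$ contains three sample points;
\item at most $\sqrt m$ sample points have a neighbor within distance $h_0$;
\item all mutual distances exceed $(m^2\log m)^{-1/d}\ge h_0m^{-1/4}$;
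\item $\max_i\eps_i^2\le4\log m$.
\end{itemize}
Let $\chi$ be smooth and supported in the unit ball, with $\chi(0)=1$. Put $\chi_i=\chi((\cdot-x_i)/h_0)$. If $x_i$ has a neighbor within $h_0$, multiply $\chi_i$ by the affine function of least slope that equals $1$ at $x_i$ and $0$ at the neighbor.

Then $\chi_i(x_{i'})=\delta_{ii'}$, and each point lies in at most two supports. For an integer $n\ge0$ we have $\|\chi_i\|_{H^n}^2\le Ch_0^{d-2n}$, with an extra factor $\sqrt m$ for at most $\sqrt m$ indices. Summing and interpolating between integer orders gives
\[
\Big\|\sum_i\eps_i\chi_i\Big\|_{H^s}^2\le Cm(\log m)h_0^{d-2s}=m^{3s/d-1/2+o(1)} .
\]
The function $r+\sum_i\eps_i\chi_i$ interpolates the data. So the interpolant $f_0$ of least $K$-norm satisfies $\|f_0\|_K^2\le m^{3s/d-1/2+o(1)}$. Since $\|f_\gamma\|_K\le\|f_0\|_K$, this proves \eqref{eq:A1} when $N=\Nm$.

\underline{Step 2.} {\it The error on the sample.} We claim that
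\begin{equation}\label{eq:A2}
\sum_iu_\gamma(x_i)^2\ge cN^d .
\end{equation}
Condition on a design in $\Omega$ with distinct points. The operator $T=A^*A$ on $\Hh_K$ preserves the span of the $K(x_i,\cdot)$ and vanishes on its orthogonal complement. Let $\tau_1,\dots,\tau_m$ be its eigenvalues on this span. We have $f_\gamma=(T+\gamma)^{-1}Tf_0$. Hence the matrix $S_\gamma:y\mapsto(f_\gamma(x_i))_i$ is diagonalizable, with eigenvalues $\tau_i/(\tau_i+\gamma)$.

For small $c$, \eqref{eq:JB} and \eqref{eq:stab} imply $\|Aw\|^2\ge N^{-2s-2d}\|w\|_K^2\ge\gamma\|w\|_K^2$ for $w\in E_{cN}$. By the min-max principle, at least $c_1N^d$ eigenvalues of $S_\gamma$ are at least $\frac12$, for a constant $c_1>0$.

The trace of $S_\gamma$ lies in $[0,m]$. So there is a set $\mathcal N$ of at most $m^{3s+1}+1$ parameters, depending only on the design, such that for each $\gamma$ some $\gamma'\in\mathcal N$ has $|\operatorname{tr}S_\gamma-\operatorname{tr}S_{\gamma'}|\le m^{-3s}$. All eigenvalues are nonincreasing in $\gamma$, so each of them changes by at most $m^{-3s}$. Thus
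\[
\|f_\gamma-f_{\gamma'}\|_K\le m^{-3s}\|f_0\|_K\le1/m,
\]
and the number $n=n(\gamma')$ of eigenvalues of $S_{\gamma'}$ that are at least $\frac13$ satisfies $n\ge c_1N^d$.

Fix $\gamma'\in\mathcal N$. Let $F\subset\R^m$ be spanned by the eigenvectors of the transpose $S_{\gamma'}^{\top}$ for these $n$ eigenvalues. The orthogonal projection of $(u_{\gamma'}(x_i))_i$ onto $F$ is Gaussian, with covariance form $v\mapsto|S_{\gamma'}^\top v|^2$. Its covariance has determinant $\det(S_{\gamma'}^\top|_F)^2\ge9^{-n}$, so its density is at most $(9/2\pi)^{n/2}$. A ball of radius $\sqrt{c_2n}$ in $F$ has volume at most $(2\pi ec_2)^{n/2}$. With $c_2=1/(9e^3)$ we obtain
\[
\PP\Big\{\sum_iu_{\gamma'}(x_i)^2\le c_2n\Big\}\le e^{-n}.
\]
Since $m\rho_m$ is a positive power of $m$, a union bound over the $\gamma'\in\mathcal N$ with $n(\gamma')\ge c_1m\rho_m$ proves \eqref{eq:A2}.

\underline{Step 3.} {\it From the sample to $L^2$.} Divide $\Xx$ into cubes of side $h\asymp N^{-3/2}m^{-1/(20d)}$. Apply Lemma \ref{lem:sampling} to a bump function of width comparable to $\max(h,1/\Nm)$. It shows that, on $\Omega$, each cube contains at most $C(mh^d+\log^2m)$ sample points.

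On each cube use the rescaled Sobolev embedding of integer order $\lfloor s\rfloor>d/2$. Summing over the cubes and using \eqref{eq:GN} and \eqref{eq:A2}, we get
\[
cN^d\le\sum_iu_\gamma(x_i)^2\le C\big(m+h^{-d}\log^2m\big)\big(\|u_\gamma\|^2+h^{2s}\|u_\gamma\|_{H^s}^2\big).
\]
Since $N^d\le m$, the first factor is at most $m^{21/20+o(1)}N^{d/2}$. By \eqref{eq:A1} and $s\ge3d/2$,
\[
h^{2s}\|u_\gamma\|_{H^s}^2\le m^{-23/20+o(1)}N^{d/2}.
\]
The product of these two bounds is $o(N^d)$. Therefore
\[
\|u_\gamma\|^2\ge\frac{cN^d}{m+h^{-d}\log^2m}\ge c\min\big(N^d/m,\ m^{-11/20-o(1)}\big)\ge c\rho_m,
\]
where the last step uses $N^d\ge m\rho_m$ and \eqref{eq:numbers}. \qed

\begin{thebibliography}{99}
\bibitem{Bach2023} F. Bach, On the relationship between multivariate splines and infinitely-wide neural networks, arXiv:2302.03459.
\bibitem{Buchholz2022} S. Buchholz, Kernel interpolation in Sobolev spaces is not consistent in low dimensions, COLT 2022.
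\bibitem{CDV2007} A. Caponnetto and E. De Vito, Optimal rates for the regularized least-squares algorithm, Found. Comput. Math. 7 (2007), 331--368.
\bibitem{Dahmen1997} W. Dahmen, Wavelet and multiscale methods for operator equations, Acta Numerica 6 (1997), 55--228.
\bibitem{DL2004} M. A. Dom\'inguez and I. N. Lobato, Consistent estimation of models defined by conditional moment restrictions, Econometrica 72 (2004), 1601--1615.
\bibitem{Escanciano2006} J. C. Escanciano, A consistent diagnostic test for regression models using projections, Econometric Theory 22 (2006), 1030--1051.
\bibitem{GJPS2024} P. R. Gerber, T. Jiang, Y. Polyanskiy and R. Sun, Density estimation using the perceptron, arXiv:2312.17701.
\bibitem{Le2026} H. V. L\^e, Estimating conditional expectation, arXiv:2608.09561.
\bibitem{LZL2023} Y. Li, H. Zhang and Q. Lin, On the saturation effect of kernel ridge regression, ICLR 2023, arXiv:2405.09362.
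\bibitem{LMMG2022} Z. Li, D. Meunier, M. Mollenhauer and A. Gretton, Optimal rates for regularized conditional mean embedding learning, NeurIPS 2022.
\bibitem{Minsker2017} S. Minsker, On some extensions of Bernstein's inequality for self-adjoint operators, Statist. Probab. Lett. 127 (2017), 111--119.
\bibitem{Natterer1984} F. Natterer, Error bounds for Tikhonov regularization in Hilbert scales, Applicable Anal. 18 (1984), 29--37.
\bibitem{OR2025} A. Olivas-Martinez and A. Rotnitzky, Source-condition analysis of kernel adversarial estimators, arXiv:2508.17181.
\bibitem{RZ2019} A. Rakhlin and X. Zhai, Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon, COLT 2019.
\bibitem{Stone1982} C. J. Stone, Optimal global rates of convergence for nonparametric regression, Ann. Statist. 10 (1982), 1040--1053.
\bibitem{Tropp2015} J. A. Tropp, An introduction to matrix concentration inequalities, Found. Trends Mach. Learn. 8 (2015), 1--230.
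\bibitem{Utreras1988} F. I. Utreras, Convergence rates for multivariate smoothing spline functions, J. Approx. Theory 52 (1988), 1--27.
\bibitem{Vapnik1998} V. Vapnik, Statistical Learning Theory, Wiley, 1998.
\bibitem{VI2015} V. Vapnik and R. Izmailov, $V$-matrix method of solving statistical inference problems, J. Mach. Learn. Res. 16 (2015), 1683--1730.
\bibitem{VI2019} V. Vapnik and R. Izmailov, Rethinking statistical learning theory: learning using statistical invariants, Mach. Learn. 108 (2019), 381--423.
\bibitem{ZISM2020} R. Zhang, M. Imaizumi, B. Sch\"olkopf and K. Muandet, Instrumental variable regression via kernel maximum moment loss, arXiv:2010.07684.
\end{thebibliography}
\end{document}
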